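\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{paralist}
\usepackage[round]{natbib}

\def \E {\mathrm{E}}
\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \u {\mathbf{u}}
\def \g {\mathbf{g}}
\def \h {\mathbf{h}}
\def \e {\mathbf{e}}
\def \n {\mathbf{n}}
\def \rr {\mathbf{r}}
\def \R {\mathbb{R}}
\def \X {\mathcal{X}}
\def \eb {\bar{\eta}}
\def \Search {\mathrm{Search}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\title{Competing with the Best Step-Size Schedule\\ in Dynamic Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether an online learner can match the loss that online gradient descent (OGD) would \emph{actually} have incurred under the best step-size schedule in hindsight. Existing methods for dynamic regret tune an upper bound on this loss, and the minimax optimal method Ader can trail a well-tuned OGD by $\Omega(T)$ over $T$ rounds. For convex $L$-smooth losses in any dimension, we give an efficient method with $O(\sqrt{T\log T}+T^{2/3}V_T^{1/3})$ regret against \emph{every} schedule bounded away from the stability limit $2/L$, where $V_T$ is the total variation of the schedule. We prove a matching $\Omega(\sqrt{T}+T^{2/3}V_T^{1/3})$ lower bound. For decaying schedules, we retain the exponent $2/3$ with only $T^{o(1)}$ gradient evaluations per round, and show that even a \emph{single} run of OGD that selects its own step sizes has $\widetilde O(T^{5/6})$ regret. Finally, the limit $2/L$ is sharp: above it, every learner has linear regret against some constant step size. The upper bounds rest on a comparison theorem stating that a slightly larger step size is never much worse, however far the two trajectories separate.
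\end{abstract}

\section{Introduction}
In online convex optimization, a learner picks a point $\x_t$ from a convex set $\X$ in each round $t=1,\ldots,T$, and then pays $f_t(\x_t)$ for a convex function $f_t$. In a changing environment, performance is measured by the dynamic regret
\begin{equation}\label{eqn:regret}
R(\u_1,\ldots,\u_T)=\sum_{t=1}^T f_t(\x_t)-\sum_{t=1}^T f_t(\u_t)
\end{equation}
against comparators $\u_1,\ldots,\u_T\in\X$ \citep{Zinkevich}. \citet{Ader} proved that its minimax rate is $\sqrt{T(1+P_T)}$, where $P_T=\sum_t\|\u_{t+1}-\u_t\|_2$ is the path-length. Their method, Ader, aggregates copies of online gradient descent (OGD) whose step sizes form a geometric grid.

The purpose of such a method is to spare the user from tuning the step size. What it matches, however, is the best \emph{bound} for OGD. If the environment never stops changing, the best step size may be of constant order. The resulting iterates then have linear path-length, and the bound says nothing about them. In fact, Ader can lose $\Omega(T)$ to OGD with a well-chosen step size (Proposition~\ref{prop:ader}). Moreover, practitioners tune entire schedules, with warm-up, decay and restarts.

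We therefore ask for small regret against the trajectory
\begin{equation}\label{eqn:ogd}
\u_{t+1}=\Pi_\X\big[\u_t-\eta_t\nabla f_t(\u_t)\big],
\end{equation}
where $\Pi_\X$ is the Euclidean projection and the schedule $\eta_1,\ldots,\eta_T\in[0,\eb]$ is chosen \emph{in hindsight}. This benchmark is counterfactual, as it is driven by gradients at its own iterates. Its loss is not convex in the schedule. Without strong convexity, the effect of a wrong step size on later iterates need not decay, so approximating the schedule does not approximate the trajectory.

Our starting point is that the trajectory does not have to be approximated. A run of OGD whose step size slightly \emph{exceeds} the schedule has almost no regret against it, from any initial point. Tuning thus reduces to tracking the schedule from above. We measure the difficulty of a schedule by its variation $V_T=\sum_t|\eta_{t+1}-\eta_t|$. Every schedule that rises and then falls has $V_T\le2\eb$. This includes the schedules produced by data-dependent rules that only decrease the step size.

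Our contributions are as follows.
\begin{compactitem}
\item We determine the minimax regret against step-size schedules. It is of order $\sqrt T+T^{2/3}V_T^{1/3}$, up to a factor $\sqrt{\log T}$ in the first term. The upper bound holds for all schedules simultaneously and extends to arbitrary comparators, with the theorem of \citet{Ader} as the case $\eb=0$.
\item For $T^{-1/2}\le\eb\le T^{-1/5}/\ln T$, we prove that non-increasing schedules alone force $\Omega(T^{2/3}\eb^{1/3})$ regret. Thus tuning a decay is polynomially harder than tuning a constant.
\item We attain this rate, up to a factor $T^{o(1)}$, with $T^{o(1)}$ queries per round. We also obtain sublinear regret with one gradient and one function value per round.
\item We show that the stability limit $2/L$ separates sublinear from linear regret.
\end{compactitem}

\section{Related Work}
We review dynamic regret, step-size adaptation, and the aggregation techniques that we use.

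\subsection{Dynamic Regret}
The bound of \citet{Ader} has been refined for smooth losses \citep{Sword}, localized to all intervals \citep{Cutkosky}, and attained with one projection per round \citep{Efficient}. For curved losses the rate improves to $\widetilde O(1+T^{1/3}P_T^{2/3})$ \citep{Baby,Unbiased,Interval}. None of these guarantees is sublinear when the path-length is linear.

\citet{Hall} measure the path-length relative to given non-expansive dynamical models, and \citet[Theorem 5]{Ader} obtain the optimal rate for this measure. A gradient step on a smooth convex loss is itself non-expansive, a fact familiar from algorithmic stability \citep{Hardt}. Our comparison theorem comes from regarding this step as a dynamical model. The new point is that OGD with a larger step size executes the model and corrects it at the same time, without knowing the step size of the model.

\subsection{Step-Size Adaptation}
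The closest work in spirit is that of \citet{Koolen}, who compete with the empirically best constant learning rate of Hedge, using the monotonicity of its mix loss. For a constant step size of OGD, an $O(\sqrt{T\log T})$ guarantee follows easily from non-expansiveness and a grid of polynomial size. That argument covers neither schedules nor a small number of queries.

Step sizes have long been adapted by gradient methods \citep{Sutton,Kushner}. Recent regret analyses of such rules evaluate alternative step sizes along the learner's own trajectory \citep{Gao,Lillo}, and \citet{Lillo} point out that counterfactual trajectories require a separate analysis. \citet{Gupta} and \citet{Chen} tune an optimizer across many problem instances. To our knowledge, no sublinear guarantee was known against the realized loss of all decaying schedules on a single adversarial sequence.

\subsection{Aggregation of Online Algorithms}
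We use exponential weights with weight sharing \citep{Herbster,Vovk} and its bandit version \citep{Auer}. Running a bandit algorithm over blocks of rounds is a standard device for policy regret \citep{Arora} and parameter tuning \citep{Cheung}. Our improved method also borrows the asymmetric combination of two predictors from \citet{EvenDar} and \citet{Sani}. Its layers, each of which tries to improve on the previous ones, resemble the online greedy method of \citet{Streeter} and the multi-scale constructions of \citet{Wei} and \citet{Peng}.

\section{Our Methods}
After stating the assumptions, we present the comparison theorem and the lower bounds that guide our design. The algorithms and their guarantees follow.

\subsection{Assumptions}
\begin{ass}\label{ass:domain}
The set $\X\subseteq\R^d$ is closed and convex, contains $\mathbf 0$, and has diameter at most $D$.
\end{ass}
\begin{ass}\label{ass:grad}
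Each $f_t$ is convex and $L$-smooth on $\R^d$, and $\|\nabla f_t(\x)\|_2\le G$ for all $\x\in\X$.
\end{ass}
\begin{ass}\label{ass:stable}
The largest step size of the benchmark satisfies $\eb<2/L$.
\end{ass}
We write $\kappa=1/(1-\eb L/2)$; for example, $\kappa\le2$ when $\eb\le1/L$. These parameters and $T$ are given to the learner. By rescaling, \emph{we take $G=D=1$}. Regret is then measured in units of $GD$, distances in units of $D$, and step sizes in units of $D/G$. In particular, each $f_t$ varies by at most $1$ over $\X$.

A \emph{schedule} is any sequence $\eta_1,\ldots,\eta_T\in[0,\eb]$. For a schedule, arbitrary comparators $\u_t\in\X$, and an interval $J\subseteq[T]$, define
\[
V_J=\sum_{t\in J,\,t<T}|\eta_{t+1}-\eta_t|,\qquad
P_J'=\sum_{t\in J,\,t<T}\big\|\u_{t+1}-\Pi_\X[\u_t-\eta_t\nabla f_t(\u_t)]\big\|_2 .
\]
We write $V_T$ and $P_T'$ when $J=[T]$. The trajectory (\ref{eqn:ogd}) has $P_T'=0$ for any initial point. For the zero schedule, $V_T=0$ and $P_T'$ is the usual path-length.

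\subsection{Motivations}
We first confirm that optimal dynamic regret does not give the guarantee we want.
\begin{prop}\label{prop:ader}
Let $8$ divide $T$. There are linear losses on $[0,1]$ on which Ader, with its experts started at $0$, loses at least $T/160$ more than OGD with a constant step size in $[1,2]$ started at $0$.
\end{prop}

The next theorem underlies all of our upper bounds.
\begin{thm}\label{thm:compare}
Suppose Assumptions~\ref{ass:domain}--\ref{ass:stable} hold, and fix a schedule and comparators. On an interval $J=[r,s]$, let $\x_t$ follow OGD with a constant step size $\eta$ from any $\x_r\in\X$. If $0<\gamma\le\eta-\eta_t\le\gamma'$ for all $t\in J$, then
\[
\sum_{t\in J}\big(f_t(\x_t)-f_t(\u_t)\big)\le\frac{\|\x_r-\u_r\|_2^2}{2\gamma}+\frac{P_J'}{\gamma}+\frac{V_J}{2\gamma^2}+\frac{\kappa\gamma'|J|}{2}.
\]
\end{thm}
Compared with the classical bound for OGD, the step size is replaced by the \emph{excess} step size. In particular, raising a constant step size by $\gamma$ increases the cumulative loss by at most $\kappa\gamma T/2$. If we could keep the excess at order $\gamma$, the regret would be of order
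\begin{equation}\label{eqn:Gamma}
\Gamma(\gamma)=\gamma T+\frac{P_T'}{\gamma}+\frac{V_T}{\gamma^2}
\end{equation}
for $\gamma\ge T^{-1/2}$. Optimizing $\gamma$ suggests the rate $T^{2/3}V_T^{1/3}$, which turns out to be unavoidable. Our lower bounds hold for randomized learners that observe each $f_t$ completely.
\begin{thm}\label{thm:lower}
Let $T\ge9$, $v\in[0,T]$, and $\eb\ge\max\{T^{-1/2},(v/T)^{1/3}\}$. For every learner, there are linear losses in dimension one satisfying Assumptions~\ref{ass:domain} and \ref{ass:grad}, and a schedule with $V_T\le v$, such that the trajectory (\ref{eqn:ogd}) from $\u_1=\mathbf 0$ has
\[
\E[R(\u_1,\ldots,\u_T)]=\Omega\big(\sqrt T+T^{2/3}v^{1/3}\big).
\]
\end{thm}
The schedule in this construction oscillates, so one might hope that decaying schedules admit $\widetilde O(\sqrt T)$ regret. They do not.
\begin{thm}\label{thm:monotone}
Let $T$ be sufficiently large, $T^{-1/2}\le\eb\le T^{-1/5}/\ln T$, and $\eb L\ge1.1$. For every learner, there are losses in dimension two satisfying Assumptions~\ref{ass:domain} and \ref{ass:grad}, and a \emph{non-increasing} schedule, such that the trajectory (\ref{eqn:ogd}) from $\u_1=\mathbf 0$ has
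\[
\E[R(\u_1,\ldots,\u_T)]=\Omega\big(T^{2/3}\eb^{1/3}\big).
\]
\end{thm}

\subsection{The Basic Approach}\label{sec:basic}
The best excess $\gamma$ depends on the unknown $V_T$ and $P_T'$, so we create one expert for each value in a geometric grid.

\paragraph{Meta-algorithm} We use the meta-algorithm of \citet{Ader}. There is an expert for each $\gamma_i=2^{i-1}/\sqrt T\le1$, $i=1,2,\ldots$, with initial weight proportional to $1/(i(i+1))$. The learner plays the weighted average of the experts' predictions. The weight of an expert that predicted $\y$ is then multiplied by $\exp(-f_t(\y)/\sqrt T)$, and the weights are normalized.

\paragraph{Expert-algorithm} The expert with parameter $\gamma$, given in Algorithm~\ref{alg:expert}, runs OGD on an \emph{arithmetic} grid of step sizes. To follow a moving schedule, it periodically shares weight between nearby step sizes.

\begin{algorithm}[t]
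\caption{Expert-algorithm}\label{alg:expert}
\begin{algorithmic}[1]
\REQUIRE $\gamma\in[T^{-1/2},1]$
\STATE Set $K=\lceil\eb/\gamma\rceil+1$, and split $[T]$ into blocks of length $B=\lceil\gamma^{-2}\rceil$ (the last may be shorter)
\STATE Set $w(k)=1/K$ and $\x_1^k=\mathbf 0$ for $k\in[K]$
\STATE Let $Q$ be the stochastic matrix on $[K]$ with $Q(k,k')\propto2^{-|k-k'|}$
\FOR{$t=1,\ldots,T$}
\STATE Predict $\sum_k w(k)\x_t^k$
\STATE Multiply each $w(k)$ by $\exp(-\gamma f_t(\x_t^k))$ and normalize
\STATE Set $\x_{t+1}^k=\Pi_\X[\x_t^k-(k+1)\gamma\nabla f_t(\x_t^k)]$ for each $k$
\STATE If round $t$ ends a block, replace $w$ by $Q^\top w$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:basic}
Under Assumptions~\ref{ass:domain}--\ref{ass:stable}, for \emph{every} schedule and \emph{every} comparator sequence, the basic method satisfies
\[
R(\u_1,\ldots,\u_T)\le46\kappa\max\Big\{\sqrt{T\big(1+\ln(2+\eb\sqrt T)+P_T'\big)},\ T^{2/3}V_T^{1/3}\Big\}.
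\]
It evaluates $O(\eb\sqrt T+\log T)$ gradients and function values per round.
\end{thm}
For bounded $\kappa$, the second term matches Theorems~\ref{thm:lower} and \ref{thm:monotone} up to a constant. The dependence on $P_T'$ is optimal by the lower bound of \citet{Ader}, applied with the zero schedule. When $\eb=0$, each expert is a single run of OGD and smoothness is not used, so we recover their $O(\sqrt{T(1+P_T)})$ bound.

\subsection{An Improved Approach}
The basic method may need polynomially many gradients per round. \citet{Ader} save queries by giving all experts the same gradient, but Theorem~\ref{thm:compare} needs each run to use its own. We instead keep only a few runs alive at any time. In this subsection the losses are \emph{oblivious}, that is, fixed before the learner draws its random numbers. Padding with zero losses, we assume that $T\ge4$ is a power of two.

\paragraph{Recursion} The procedure $\Search_j(I,\gamma,J)$ in Algorithm~\ref{alg:search} is responsible for the rounds in $J$ and for schedules that stay in a window $I$ of step sizes, whose width is at most $b^j\gamma$. It calls $\Search_{j-1}$ on narrower windows and shorter intervals. The parameters are
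\[
\Lambda=\log_2(4T),\quad b=\big\lceil e^{\sqrt{\ln T\ln\ln T}}\big\rceil,\quad m=2^{13}\Lambda^3,\quad C_j=7\kappa\Lambda\,(2^{14}\Lambda^2)^j .
\]

\paragraph{Layers} The procedure has $m$ layers, which run in parallel. Each layer uses a bandit algorithm to look for a window that beats the previous layer on many blocks of one randomly chosen length. A failed attempt costs almost nothing. We will show that, while the regret is large, some block length offers enough opportunities to remove a $1/O(\log T)$ fraction of it. The bandit algorithm uses the $K\times K$ fixed-share matrix
\begin{equation}\label{eqn:share}
F(k,k')=\Big(1-\frac1T\Big)\mathbf 1\{k=k'\}+\frac1{KT}.
\end{equation}

\begin{algorithm}[t]
\caption{$\Search_j(I,\gamma,J)$}\label{alg:search}
\begin{algorithmic}[1]
\REQUIRE A window $I$ of width $W\le b^j\gamma$, and an interval $J$ whose length is a power of two
\STATE If $\gamma\ge\min\{W,1\}$, run OGD on $J$ from $\mathbf 0$ with step size $\max I+\gamma$, and return
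\STATE Let $W'=\max\{\gamma,W/b\}$. Cover $I$ by $K=\lceil2W/W'\rceil-1$ windows $I_1,\ldots,I_K$ of width $W'$, with left endpoints $\min I+(k-1)W'/2$
\STATE Let $\x_t^0=\mathbf 0$ for $t\in J$
\FOR{layers $i=1,\ldots,m$, in parallel}
\STATE Draw $\tau$ uniformly from the powers of two in $[1,\min\{|J|,W'/\gamma^3\}]$
\STATE Set $s_\tau=\max\{\tau^{-1/2},(W'/\tau)^{1/3}\}$, $\rho_\tau=2C_{j-1}\tau s_\tau$, and $w(k)=1/K$ for $k\in[K]$
\FOR{each consecutive block $J'\subseteq J$ of length $\tau$}
\STATE Draw $k$ with probability $p(k)=w(k)/2+1/(2K)$, and set $z=T^{-3}$
\STATE Start a fresh copy of $\Search_{j-1}(I_k,s_\tau,J')$, with predictions $\y_t$
\STATE In each round $t\in J'$, set $\x_t^i=(\x_t^{i-1}+z\y_t)/(1+z)$; then observe $d_t=f_t(\x_t^{i-1})-f_t(\y_t)$ and multiply $z$ by $1+d_t/(2\sqrt\tau)$
\STATE If $\sum_{t\in J'}d_t\ge\rho_\tau$, declare a \emph{success} and multiply $w(k)$ by $1+1/(2Kp(k))$
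\STATE Normalize $w$ and replace it by $F^\top w$
\ENDFOR
\ENDFOR
\STATE The prediction in round $t$ is $\x_t^m$
\end{algorithmic}
\end{algorithm}

The improved method applies the meta-algorithm of Section~\ref{sec:basic} to the experts $\Search_j([0,\eb],\gamma_i,[T])$, with $j=\lceil\log_bT^{3/2}\rceil$.
\begin{thm}\label{thm:improved}
Suppose Assumptions~\ref{ass:domain}--\ref{ass:stable} hold, $\eb\le T$, and the losses are oblivious. For some $M_T=\exp(O(\sqrt{\ln T\ln\ln T}))=T^{o(1)}$, the improved method evaluates at most $M_T$ gradients and function values per round. With probability at least $1-1/T$, it satisfies
\[
R(\u_1,\ldots,\u_T)\le\kappa M_T\Big(\sqrt{T(1+P_T')}+T^{2/3}(\eb+V_T)^{1/3}\Big)
\]
simultaneously for all schedules and comparator sequences.
\end{thm}
Non-increasing schedules have $V_T\le\eb$, so this matches Theorem~\ref{thm:monotone} up to the factor $\kappa M_T$. The result is asymptotic, and we have not tried to make its constants practical.

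\subsection{Extensions}
\paragraph{A Single Run} We now maintain just one iterate, and query only the point that is played. Take $K$ and the blocks from Algorithm~\ref{alg:expert}, and let $w$ be uniform. At the start of each block, draw $k\sim w$ and continue OGD from the current point with step size $(k+1)\gamma$. At its end, let $\ell$ be the total loss in the block divided by $B$. Multiply $w(k)$ by $\exp(-\gamma\ell/(Kw(k)))$, normalize, and replace $w$ by $F^\top w$.
\begin{thm}\label{thm:single}
Suppose Assumptions~\ref{ass:domain}--\ref{ass:stable} hold, $T\ge3$, and the losses are oblivious with values in $[0,1]$ on $\X$. For every $\gamma\in[T^{-1/2},1]$, every schedule and every comparator sequence, the single run satisfies
\[
\E[R(\u_1,\ldots,\u_T)]\le5\kappa\,\Gamma(\gamma)+\frac{2K\ln(KT)}{\gamma^3}\Big(1+\frac{V_T}{\gamma}\Big).
\]
\end{thm}
Let $\eb$ and $\kappa$ be bounded. Then $\gamma=T^{-1/5}$ gives $\widetilde O(T^{4/5})$ regret against the best constant step size, and $\gamma=T^{-1/6}$ gives $\widetilde O(T^{5/6})$ regret against the best schedule with $V_T=O(1)$.

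\paragraph{Dynamical Models} Our upper bounds only use that $\Pi_\X$ is a non-expansive map into $\X$. They therefore remain valid if it is replaced by $\Phi_t\circ\Pi_\X$, both in the algorithms and in $P_T'$, for given non-expansive models $\Phi_t:\X\to\X$. Weight decay at a prescribed rate is one example.

\paragraph{Unstable Step Sizes} Finally, the constant $2$ in Assumption~\ref{ass:stable} cannot be increased.
\begin{thm}\label{thm:unstable}
For each $\epsilon\in(0,1]$ there are $c_\epsilon,T_\epsilon>0$ with the following property. Let $(2+\epsilon)/L\le\eb\le1$ and $T\ge T_\epsilon$. For every learner, there are losses in dimension one satisfying Assumptions~\ref{ass:domain} and \ref{ass:grad}, and a \emph{constant} schedule, such that the trajectory (\ref{eqn:ogd}) from $\u_1=\mathbf 0$ has $\E[R(\u_1,\ldots,\u_T)]\ge c_\epsilon\eb T$.
\end{thm}

\section{Analysis}
We prove the results in the order in which they were stated.

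\subsection{Proof of Proposition~\ref{prop:ader}}
Let the gradients repeat the pattern $c\cdot(-1,-1,-1,1,1,1,-\frac12,\frac12)$, where $c\in(1/2,1]$. With any step size $\eta$, OGD returns to $0$ after each period. Listing the eight iterates shows that its loss per period is $c\,\psi(c\eta)$, where $\psi\ge0$ on $[0,1/2]$ and
\[
\psi(s)=1-\tfrac74s\ \text{ on }[\tfrac12,1],\qquad\psi(s)=\tfrac14\min\{s,2\}-1\ \text{ on }[1,\infty).
\]
The step sizes of Ader form a geometric sequence with ratio $2$, so we can choose $c$ such that $c\eta\in\sqrt2\cdot2^{\mathbb Z}$ for all of them. Every expert then loses at least $c(\sqrt2-1)/4>1/20$ per period more than the step size $1/c$. On linear losses, exponential weights with a fixed rate $\alpha$ never beats its best expert: by Jensen's inequality, its loss is at least $-\alpha^{-1}\ln\sum_kw_1(k)e^{-\alpha L_k}\ge\min_kL_k$, where $L_k$ are the experts' total losses. Summing over the $T/8$ periods completes the proof.

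\subsection{Proof of Theorem~\ref{thm:compare}}
Fix $t$, and write $\gamma_t=\eta-\eta_t$, $\Delta=\x_t-\u_t$, $\g=\nabla f_t(\x_t)$ and $\h=\g-\nabla f_t(\u_t)$. Let $\tilde\u_{t+1}=\Pi_\X[\u_t-\eta_t\nabla f_t(\u_t)]$. Since the projection is non-expansive,
\[
\begin{split}
\|\x_{t+1}-\tilde\u_{t+1}\|_2^2&\le\|\Delta-\eta_t\h-\gamma_t\g\|_2^2\\
&=\|\Delta\|_2^2-2\gamma_t\langle\g,\Delta\rangle-2\eta_t\langle\h,\Delta\rangle+\|\eta_t\h+\gamma_t\g\|_2^2 .
\end{split}
\]
Smooth convex functions satisfy $\|\h\|_2^2\le L\langle\h,\Delta\rangle$ \citep[Theorem 2.1.5]{Nesterov}. With $q=\eb L/2\in(0,1)$, Young's inequality gives
\[
\|\eta_t\h+\gamma_t\g\|_2^2\le\frac{\eta_t^2\|\h\|_2^2}{q}+\frac{\gamma_t^2\|\g\|_2^2}{1-q}\le2\eta_t\langle\h,\Delta\rangle+\kappa\gamma_t^2 .
\]
If $q=0$, then $\eta_t\h=\mathbf 0$ and the outer inequality is immediate. By convexity, $f_t(\x_t)-f_t(\u_t)\le\langle\g,\Delta\rangle$. Hence
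\begin{equation}\label{eqn:onestep}
f_t(\x_t)-f_t(\u_t)\le\frac{\|\x_t-\u_t\|_2^2-\|\x_{t+1}-\tilde\u_{t+1}\|_2^2}{2\gamma_t}+\frac{\kappa\gamma_t}2 .
\end{equation}
All distances in $\X$ are at most $1$. Thus, for $r\le t<s$,
\[
\begin{split}
\frac{\|\x_{t+1}-\u_{t+1}\|_2^2}{2\gamma_{t+1}}-\frac{\|\x_{t+1}-\tilde\u_{t+1}\|_2^2}{2\gamma_t}
&\le\frac12\Big|\frac1{\gamma_{t+1}}-\frac1{\gamma_t}\Big|+\frac{\|\u_{t+1}-\tilde\u_{t+1}\|_2}{\gamma_t}\\
&\le\frac{|\eta_{t+1}-\eta_t|}{2\gamma^2}+\frac{\|\u_{t+1}-\tilde\u_{t+1}\|_2}{\gamma}.
\end{split}
\]
The theorem follows by summing (\ref{eqn:onestep}) over $J$.

\subsection{Proof of Theorem~\ref{thm:lower}}
In this proof and the next, $\X$ is a ball of radius $20$ and gradients have norm at most $2$. Dividing points by $40$ and losses by $80$ restores $G=D=1$. This divides step sizes by $20$ and multiplies the smoothness constant by $20$. In all lower bounds, the losses depend on independent uniform signs $\xi_t$. A lower bound on the average regret then holds for some fixed choice of signs.

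Let $B=\min\{T,\max\{9,\lceil(T/v)^{2/3}\rceil\}\}$, with $B=T$ if $v=0$, and let $\gamma=B^{-1/2}\le\eb$. We use $n=\lfloor T/B\rfloor$ blocks of length $B$. In any remaining rounds the loss is zero and the step size is unchanged. Within the blocks, $f_t(x)=\xi_tx$, so every learner has expected loss zero.

Consider a block, and let $Z$ be the sum of its signs. For $\sigma\in\{-1,1\}$, let $\mathcal E_\sigma$ be the event that $\sigma Z\in[2\sqrt B,3\sqrt B]$ and all partial sums in the block lie in $[-4\sqrt B,4\sqrt B]$. Its probability is positive for every $B\ge9$, and has a positive limit by Donsker's theorem. It is therefore at least an absolute constant $p_0>0$.

Let $a$ be the comparator's position at the start of the block, and let $\sigma$ be its sign, with $\sigma=1$ if $a=0$. Use the step size $\delta=\gamma\mathbf 1\{\mathcal E_\sigma\}$ throughout the block. By induction, $|a|\le3$ at the start of each block and $|u_t|\le7$ always, so the projection never acts. The comparator's loss in the block is
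\begin{equation}\label{eqn:blockloss}
\sum_t\xi_t\Big(a-\delta\sum_{t'<t}\xi_{t'}\Big)=aZ-\frac\delta2(Z^2-B),
\end{equation}
where the sums range over the block. As $a$ is independent of $Z$, its expectation is at most $-\frac32p_0\sqrt B$. The expected regret is thus at least $\frac32p_0n\sqrt B\ge\frac34p_0T\gamma$, which has the claimed order. Finally, the variation is zero if $B=T$, and at most $n\gamma\le TB^{-3/2}\le v$ otherwise.

\subsection{Proof of Theorem~\ref{thm:monotone}}
We hide the oscillating schedule of the previous proof inside a decreasing one. A slowly rotating valley keeps the trajectory of the decreasing schedule bounded, while almost preserving deviations from it.

\paragraph{The losses} Let $B=\lceil(T/\eb)^{2/3}\rceil\le T$, $\gamma=B^{-1/2}$, $n=\lfloor T/B\rfloor$ and $\phi=\gamma/\sqrt{\ln T}$. Note that $\gamma\le n\gamma\le\eb$. In block $j$, put $\theta_t=20\eb-j\gamma\ge19\eb$. Define $\e_t=(\cos t\phi,\sin t\phi)$, $\n_t=(-\sin t\phi,\cos t\phi)$, and a reference trajectory
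\[
\rr_1=\mathbf 0,\qquad\rr_{t+1}=\rr_t-\theta_t\xi_t\e_t-\phi\langle\n_t,\rr_t\rangle\n_t .
\]
Let $h_\theta$ be the Huber function, equal to $s^2/(2\theta)$ for $|s|\le\theta$ and to $|s|-\theta/2$ otherwise. Within the blocks, set
\[
f_t(\x)=\xi_t\langle\e_t,\x\rangle+h_{\theta_t}\big(\langle\n_t,\x\rangle-(1-\phi)\langle\n_t,\rr_t\rangle\big).
\]
The gradient has norm at most $\sqrt2$, and the smoothness constant after rescaling is at most $20/(19\eb)\le L$. Since $h_\theta\ge0$, every learner has nonnegative expected loss.

\paragraph{The reference stays bounded} The coordinates of $\rr_t$ in the frame $(\e_t,\n_t)$ obey a linear recursion with input $-\theta_t\xi_t(\cos\phi,-\sin\phi)^\top$ and matrix
\[
A=\begin{pmatrix}\cos\phi&(1-\phi)\sin\phi\\-\sin\phi&(1-\phi)\cos\phi\end{pmatrix}
=\begin{pmatrix}1&0\\0&1\end{pmatrix}+\phi\begin{pmatrix}0&1\\-1&-1\end{pmatrix}+O(\phi^2).
\]
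The last matrix has eigenvalues $(-1\pm i\sqrt3)/2$. Passing to its eigenbasis shows that $\|A^k\|=O((1-\phi/4)^k)$ for small $\phi$. Each coordinate of $\rr_t$ is thus a sum of independent signs whose squared coefficients total $O(\eb^2/\phi)$. Our restriction on $\eb$ gives
\[
\phi/\eb^2=\Omega\big((T\eb^5)^{-1/3}(\ln T)^{-1/2}\big)=\Omega\big((\ln T)^{7/6}\big).
\]
By Hoeffding's inequality, the event $\mathcal G=\{\|\rr_t\|_2\le1\text{ for all }t\}$ has probability $1-T^{-\omega(1)}$.

\paragraph{The schedule} We take $\eta_t=\theta_t+\delta$, where $\delta\in\{0,\gamma\}$ is constant in each block. Every such schedule is non-increasing and at most $20\eb$. Let $\beta_t$ be $\langle\n_t,\rr_t\rangle$ clipped to $[-1,1]$, and let $\lambda_t=\delta/\theta_t\le1/19$. Starting from $a_1=o_1=0$, define
\begin{equation}\label{eqn:frame}
\begin{split}
a_{t+1}&=(a_t-\delta\xi_t)\cos\phi-\lambda_t(o_t+\phi\beta_t)\sin\phi,\\
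o_{t+1}&=-(a_t-\delta\xi_t)\sin\phi-\lambda_t(o_t+\phi\beta_t)\cos\phi .
\end{split}
\end{equation}
Substitution shows that on $\mathcal G$ the trajectory is $\u_t=\rr_t+a_t\e_t+o_t\n_t$, provided that these points lie in $\X$ and the Huber arguments satisfy $|o_t+\phi\beta_t|\le\theta_t$.

As before, choose $\delta=\gamma\mathbf 1\{\mathcal E_\sigma\}$, where $\sigma$ is the sign of the value $a$ of $a_t$ at the start of the block. If $|a_t|\le9$ and $|o_t|\le11\phi$, then (\ref{eqn:frame}) gives
\begin{equation}\label{eqn:frameerror}
|o_{t+1}|\le11\phi,\qquad|a_{t+1}-(a_t-\delta\xi_t)|\le6\phi^2 .
\end{equation}
The errors in one block total at most $6B\phi^2=6/\ln T\le1$. Suppose $|a|\le4$. If $\delta=0$, then $|a_t|$ does not increase. If $\delta=\gamma$, then $|a_t|\le4+4+1$ during the block, and at its end $|a_t|\le|a-\gamma Z|+1\le4$. By induction, $|a_t|\le9$ and $|o_t|\le11\phi$ always. Both provisos above therefore hold on $\mathcal G$.

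\paragraph{The comparator's loss} On $\mathcal G$, this loss equals
\begin{equation}\label{eqn:virtual}
\sum_t\xi_t\langle\e_t,\rr_t\rangle+\sum_t\xi_ta_t+\sum_th_{\theta_t}(o_t+\phi\beta_t).
\end{equation}
Both the true loss and (\ref{eqn:virtual}) are always bounded by a polynomial in $T$, so their expectations differ by $o(1)$. The first sum has mean zero. The third is at most $T(12\phi)^2/(38\eb)\le4T\gamma/\ln T$.

In each block, the second sum equals (\ref{eqn:blockloss}) plus $\sum_t\xi_t\varepsilon_t$, where $\varepsilon_t$ is the accumulated error from (\ref{eqn:frameerror}). Since $\delta$ depends on the signs in the block, we consider the error sequences for the two fixed choices $\delta=0$ and $\delta=\gamma$ separately. In the latter, we set the error to zero once a partial sum has left $[-4\sqrt B,4\sqrt B]$. Both sequences are predictable and bounded by $6/\ln T$, and the actual sequence is one of them. Hence $\E|\sum_t\xi_t\varepsilon_t|\le12\sqrt B/\ln T$.

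The comparator's expected loss is therefore at most $-(\frac34p_0-o(1))T\gamma$, and $T\gamma=\Omega(T^{2/3}\eb^{1/3})$.

\subsection{Proof of Theorem~\ref{thm:basic}}
We need two lemmas. The first replaces the schedule by a slowly moving sequence of grid points. Let $J_1,\ldots,J_n$ be the blocks of Algorithm~\ref{alg:expert}, and note that $B\le2/\gamma^2$ and $n\le2T\gamma^2$.
\begin{lemma}\label{lem:blocks}
For every schedule and comparator sequence there are $k_1,\ldots,k_n\in[K]$, with at most $V_T/\gamma$ switches and $\sum_j|k_{j+1}-k_j|\le2V_T/\gamma$, such that the following holds. If OGD is run on each $J_j$ with step size $(k_j+1)\gamma$ from an \emph{arbitrary} point of $\X$, its total regret is at most $3\kappa\Gamma(\gamma)$.
\end{lemma}
The second is the standard guarantee for weight sharing \citep{Herbster,Vovk}.
\begin{lemma}\label{lem:hedge}
Let probability vectors $w_t$ be updated by multiplying by $e^{-\alpha\ell_t(k)}$, with $\ell_t\ge0$, normalizing, and applying a stochastic matrix at prescribed times. Let $\pi$ be the probability of an index sequence $(k_t)$ under the Markov chain defined by $w_1$ and these matrices. Then
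\[
\sum_t\langle w_t,\ell_t\rangle-\sum_t\ell_t(k_t)\le\frac{\ln(1/\pi)}\alpha+\frac\alpha2\sum_t\sum_kw_t(k)\ell_t(k)^2 .
\]
\end{lemma}
Subtracting $\min_\X f_t$ does not change the weights, so we may assume $f_t\in[0,1]$ on $\X$. Since $Q(k,k')\ge2^{-|k-k'|}/3$, the sequence in Lemma~\ref{lem:blocks} has
\[
\ln(1/\pi)\le\ln K+n\ln3+(2\ln2)V_T/\gamma .
\]
By Jensen's inequality and the two lemmas, the regret of the expert with parameter $\gamma$ is at most
\begin{equation}\label{eqn:expert}
\frac{\ln(1/\pi)}\gamma+\frac{\gamma T}2+3\kappa\Gamma(\gamma)\le\frac{\ln K}\gamma+6\kappa\Gamma(\gamma).
\end{equation}
The $i$-th expert has initial weight at least $(i+1)^{-2}$. By Lemma~\ref{lem:hedge}, the regret of the meta-algorithm to this expert is at most
\begin{equation}\label{eqn:meta}
\sqrt T\big(2\ln(i+1)+\tfrac12\big)\le2^i\sqrt T=2T\gamma_i .
\end{equation}
Let $T\gamma^*$ denote the maximum in the statement of the theorem. If $\gamma^*\ge1$, the claim is trivial. Otherwise, some $\gamma_i$ lies in $[\gamma^*/2,\gamma^*]$. For this value, $\Gamma(\gamma_i)\le7T\gamma^*$, and $K\le2+\eb\sqrt T$ gives $(\ln K)/\gamma_i\le2T\gamma^*$. Adding (\ref{eqn:expert}) and (\ref{eqn:meta}) yields the bound $(42\kappa+4)T\gamma^*$. The number of runs is at most $\sum_i(\eb/\gamma_i+2)=O(\eb\sqrt T+\log T)$.

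\subsection{Proof of Lemma~\ref{lem:blocks}}
Let $\mu_j=\max_{t\in J_j}\eta_t$. Set $k_j=\lceil\mu_j/\gamma\rceil+1$ for $j=1$, and again whenever $|\mu_j-\mu_{j'}|>\gamma$, where $j'$ is the last block in which the index was set. Otherwise, keep $k_j=k_{j-1}$. Each resetting moves the index by at most $|\mu_j-\mu_{j'}|/\gamma+1\le2|\mu_j-\mu_{j'}|/\gamma$. The $\mu_j$ form a subsequence of the schedule, so both claims on the indices follow.

By construction, $(k_j+1)\gamma-\mu_j\in[\gamma,4\gamma]$. Theorem~\ref{thm:compare} therefore applies on $J_j$ with $\gamma'=4\gamma+V_{J_j}$. The total regret is at most
\[
\frac n{2\gamma}+\frac{P_T'}\gamma+\frac{V_T}{2\gamma^2}+2\kappa\gamma T+\frac{\kappa BV_T}2\le3\kappa\Gamma(\gamma).
\]

\subsection{Proof of Lemma~\ref{lem:hedge}}
Consider the weights without normalization. The stochastic matrices preserve their sum. Round $t$ multiplies it by
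\[
\sum_kw_t(k)e^{-\alpha\ell_t(k)}\le\exp\Big(-\alpha\langle w_t,\ell_t\rangle+\frac{\alpha^2}2\sum_kw_t(k)\ell_t(k)^2\Big).
\]
The final sum is at least $\pi\exp(-\alpha\sum_t\ell_t(k_t))$, the contribution of the given sequence. Taking logarithms proves the claim.

\subsection{Proof of Theorem~\ref{thm:improved}}
The main work is in the following guarantee for the recursion.
\begin{lemma}\label{lem:search}
Fix oblivious losses, comparators, and a schedule with $\eta_t\in I$ for $t\in J$. With probability at least $1-1/T$, the regret of $\Search_j(I,\gamma,J)$ on $J$ is at most $C_jU$, where
\[
U=\gamma|J|+\frac{P_J'}\gamma+\frac{\max\{W,\gamma\}+bV_J}{\gamma^2}.
\]
\end{lemma}
The top-level calls are valid because $\eb\le T\le b^j\gamma_i$. Fix a schedule and comparators, and put
\[
\gamma^*=\max\big\{\sqrt{(1+P_T')/T},\ ((\eb+V_T)/T)^{1/3}\big\}.
\]
We may assume $\gamma^*<1$ and choose $\gamma_i\in[\gamma^*/2,\gamma^*]$. Then $U\le7bT\gamma^*$. By Lemma~\ref{lem:search} and (\ref{eqn:meta}), the regret is at most $9bC_jT\gamma^*$ with probability at least $1-1/T$.

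At most $m^j$ runs of OGD are active in each expert, and each active layer evaluates two function values per round. Since $j=O(\sqrt{\ln T/\ln\ln T})$, both $\Lambda m^j$ and $bC_j/\kappa$ are $\exp(O(\sqrt{\ln T\ln\ln T}))$.

For the simultaneous statement, apply this argument to a schedule and comparator sequence that minimize $\sum_tf_t(\u_t)$ plus the claimed bound. A minimizer exists by compactness, and it is deterministic because the losses are oblivious.

\subsection{Proof of Lemma~\ref{lem:search}}
We use the following property of the bandit rule in Algorithm~\ref{alg:search}.
\begin{lemma}\label{lem:bandit}
Fix a sequence of windows, one per block, with at most $S-1$ switches, and fix $H\ge64KS\ln(KT)$ of the blocks. Suppose that in each of these blocks, drawing the designated window gives a success with probability at least $1/2$, conditionally on the past. Then, with probability at least $1/2$, the layer has at least $H/64$ successes.
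\end{lemma}

We argue by induction on $j$. If $\gamma\ge1$, the regret is at most $|J|\le U$. If $W\le\gamma$, Theorem~\ref{thm:compare} with $\gamma'=2\gamma$ bounds it by $\kappa U$. This covers $j=0$. Now let $j\ge1$ and $\gamma<\min\{W,1\}$, and write $C=C_{j-1}$.

\paragraph{The recursive calls} For every admissible block length $\tau$, we have $s_\tau\ge\gamma$. Hence $W'\le b^{j-1}s_\tau$, and the calls are valid. Moreover, $\max\{W',s_\tau\}/s_\tau^2\le\tau s_\tau$. Thus, if the schedule stays in $I_k$ during a block $J'$, then with probability at least $1/2$ the call on $I_k$ has regret at most
\begin{equation}\label{eqn:child}
\rho_\tau+\nu(J'),\qquad\text{where }\nu(J')=C\Big(\frac{P'_{J'}}\gamma+\frac{bV_{J'}}{\gamma^2}\Big).
\end{equation}
The function $\nu$ is additive, and $\rho_\tau$ increases with $\tau$. Let $\tau_0$ be the largest admissible length. From $W'\ge\gamma$, $\tau_0\le W'/\gamma^3$ and $|J|/\tau_0\le1+2|J|\gamma^3/W'$, we obtain
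\begin{equation}\label{eqn:top}
\rho_{\tau_0}\le\frac{2CW'}{\gamma^2},\qquad\nu(J)+\frac{2|J|}{\tau_0}\rho_{\tau_0}\le9CU .
\end{equation}
Split $J$ greedily into maximal \emph{stages} on which the range of the schedule has width at most $W'/2$. There are $S\le1+2V_J/W'$ stages, and during each one the schedule stays in a single window. Since $KW'\le2W$ and $K\le2b$,
\begin{equation}\label{eqn:explore}
KS\rho_{\tau_0}\le\frac{2C(2W+4bV_J)}{\gamma^2}\le8CU .
\end{equation}

\paragraph{A layer profits from each success} Let $R_i$ be the regret of $\x^i_t$ on $J$, and let $\beta=1/(2\sqrt\tau)$. If $z'=z(1+\beta d_t)$ is the updated value of $z$, convexity gives
\[
f_t(\x_t^{i-1})-f_t(\x_t^i)\ge\frac{zd_t}{1+z}\ge\frac1\beta\ln\frac{1+z'}{1+z}.
\]
The sum over a block is therefore at least $\beta^{-1}(\ln(1+z_{\rm end})-T^{-3})$, where $z_{\rm end}$ is the final value. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
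\[
\frac{\ln z_{\rm end}}\beta\ge\sum_{t\in J'}d_t-\beta\tau-\frac{3\ln T}\beta\ge\sum_{t\in J'}d_t-7\Lambda\sqrt\tau\ge\sum_{t\in J'}d_t-\frac{\rho_\tau}2 .
\]
Consequently, if layer $i$ has $Y$ successes, then
\begin{equation}\label{eqn:layer}
R_i\le R_{i-1}-\frac{\rho_\tau Y}2+\frac2{T^2}.
\end{equation}

\paragraph{Large regret gives many opportunities} Condition on all randomness of layers $1,\ldots,i-1$, including their recursive calls. This fixes $\x_t^{i-1}$ for all $t\in J$, and leaves the randomness of layer $i$ independent. For a block $J'$ of any admissible length, define the additive quantity
\[
\Delta(J')=\sum_{t\in J'}\big(f_t(\x_t^{i-1})-f_t(\u_t)\big)-\nu(J').
\]
Call $J'$ \emph{heavy} if $\Delta(J')\ge2\rho_{|J'|}$. We claim that
\begin{equation}\label{eqn:heavy}
\Delta(J')\le2\rho_{|J'|}+2\sum_{J''\subseteq J'\text{ heavy}}\rho_{|J''|}.
\end{equation}
This is clear if $J'$ is not heavy, and blocks of length one are never heavy. For a heavy block, add the inequalities for its two halves and use $4\rho_{|J'|/2}\le2\rho_{|J'|}+2\rho_{|J'|}$.

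Let $H_\tau$ be the number of heavy blocks of length $\tau$. Summing (\ref{eqn:heavy}) over the blocks of length $\tau_0$ and using (\ref{eqn:top}),
\[
R_{i-1}\le9CU+2\sum_\tau\rho_\tau H_\tau .
\]
Suppose that $R_{i-1}\ge R^*:=2^{13}\Lambda^2CU$. There are at most $\Lambda$ admissible lengths, so one of them has $\rho_\tau H_\tau\ge R_{i-1}/(4\Lambda)$. By (\ref{eqn:explore}) and $\ln(KT)\le2\Lambda$, this implies $H_\tau\ge128KS\ln(KT)$.

Layer $i$ draws this length with probability at least $1/\Lambda$. Assign to each block the window of the stage containing its first round; this sequence has at most $S-1$ switches. At least $H_\tau-S\ge H_\tau/2$ heavy blocks lie within a single stage. In each of them, by (\ref{eqn:child}), drawing the assigned window gives a success with probability at least $1/2$. Lemma~\ref{lem:bandit} then gives $Y\ge H_\tau/128$ with probability at least $1/2$. By (\ref{eqn:layer}), with conditional probability at least $1/(2\Lambda)$,
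\begin{equation}\label{eqn:contract}
R_i\le\Big(1-\frac1{2^{10}\Lambda}\Big)R_{i-1}+\frac2{T^2}.
\end{equation}

\paragraph{Combining the layers} Call layer $i$ good if $R_{i-1}<R^*$ or (\ref{eqn:contract}) holds. Each layer is good with conditional probability at least $1/(2\Lambda)$. By a Chernoff bound, at least $2^{10}\Lambda^2$ of the $m$ layers are good with probability at least $1-1/T$. Assume that this event occurs. If some $R_i<R^*$, then (\ref{eqn:layer}) gives $R_m\le R^*+2m/T^2$. Otherwise, (\ref{eqn:layer}) and (\ref{eqn:contract}) give $R_m\le Te^{-\Lambda}+2m/T^2$. Since $U\ge2$ and $C\ge7\Lambda$, both bounds are at most $2R^*=C_jU$.

\subsection{Proof of Lemma~\ref{lem:bandit}}
Let $k_l$ be the designated window in block $l$. There are at most $T$ blocks, and $(1-1/T)^{T-1}\ge1/e\ge1/T$. Under a uniform initial distribution and the matrix (\ref{eqn:share}), the sequence $(k_l)$ thus has probability
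\begin{equation}\label{eqn:prior}
\pi\ge(KT)^{-S}.
\end{equation}
Let $X_l=1/(2Kp(k_l))$ if $k_l$ is drawn and succeeds, and $X_l=0$ otherwise, so that $X_l\in[0,1]$. Since $w(k)\le2p(k)$, each success multiplies the total unnormalized weight by at most $1+1/K$. If there are $Y$ successes, then
\[
e^{Y/K}\ge\pi\prod_l(1+X_l),\qquad\text{and so}\qquad Y\ge\frac K2\sum_lX_l-KS\ln(KT).
\]
In each of the $H$ specified blocks, $X_l$ has conditional mean at least $1/(4K)$. From $e^{-x}\le1-x/2$ on $[0,1]$, we get $\E[\exp(-\sum_lX_l)]\le e^{-H/(8K)}$. By Markov's inequality, $\sum_lX_l\ge H/(16K)$ with probability at least $1-e^{-H/(16K)}\ge1/2$. In that case $Y\ge H/32-H/64=H/64$.

\subsection{Proof of Theorem~\ref{thm:single}}
Let $B\ell_j(k)$ be the loss that OGD with step size $(k+1)\gamma$ would incur on block $j$, starting from the learner's current point. Then $\ell_j\in[0,1]^K$ is determined by the draws before block $j$. If $\hat k_j$ is the index drawn, the algorithm applies Lemma~\ref{lem:hedge} with $\alpha=\gamma/K$ to the estimates $\hat\ell_j(k)=\ell_j(k)\mathbf 1\{k=\hat k_j\}/w_j(k)$. These are conditionally unbiased, and $\E[\sum_kw_j(k)\hat\ell_j(k)^2]\le K$.

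The sequence $(k_j)$ of Lemma~\ref{lem:blocks} is deterministic. By (\ref{eqn:prior}),
\[
\begin{split}
B\,\E\Big[\sum_j\big(\ell_j(\hat k_j)-\ell_j(k_j)\big)\Big]
&\le\frac{BK\ln(KT)}\gamma\Big(1+\frac{V_T}\gamma\Big)+\frac{Bn\gamma}2\\
&\le\frac{2K\ln(KT)}{\gamma^3}\Big(1+\frac{V_T}\gamma\Big)+2\gamma T .
\end{split}
\]
Because Lemma~\ref{lem:blocks} allows arbitrary starting points, $B\sum_j\ell_j(k_j)\le\sum_tf_t(\u_t)+3\kappa\Gamma(\gamma)$ for every outcome of the draws. Adding the two bounds completes the proof.

\subsection{Proof of Theorem~\ref{thm:unstable}}
An unstable linear recursion has a bounded solution that depends on its \emph{future} inputs. We show that a suitable step size selects this solution.

Let $\X=[-1/2,1/2]$, $\theta=\eb/(2+\epsilon)\ge1/L$ and $q=1+\epsilon/2$. Take $f_t(x)=h_\theta(x-y_t)$, with the Huber function defined above. The numbers $\zeta\in(0,\epsilon/4]$ and $\sigma,y_1>0$ will be chosen below. Set $c_2=0$ and, for $t\ge2$,
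\[
y_t=(1+q)y_1+c_t+\sigma\xi_t,\qquad c_{t+1}=(1-\zeta^2)c_t+(1+1/q)\sigma\xi_t .
\]
Then $|\zeta^2c_t|\le2\sigma$ and $\E[(\zeta^2c_t)^2]\le4\sigma^2\zeta^2$. Since $h_\theta$ is convex and even, every learner has expected loss at least $h_\theta(\sigma)$ in each round $t\ge2$.

Consider the step size $(1+s)\theta\le\eb$, where $|s-q|\le\epsilon/4$. As long as the iterates stay in $\X$ and $|u_t-y_t|\le\theta$, the quantity $z_t=u_t-(1+q)y_1-c_t$ satisfies
\[
z_2=(s-q)y_1,\qquad z_{t+1}=-sz_t+(s-1/q)\sigma\xi_t+\zeta^2c_t .
\]
Apart from the initial condition, this recursion is solved by
\[
z_t(s)=\sum_{k=0}^{T-t}(-1)^ks^{-k-1}\big((s-1/q)\sigma\xi_{t+k}+\zeta^2c_{t+k}\big).
\]
Since $s\ge1+\epsilon/4$, both $|z_t(s)|$ and $|z_t'(s)|$ are at most $C\sigma$, where $C$ depends only on $\epsilon$. Put $y_1=C\sigma/\zeta$. For every choice of signs, the intermediate value theorem gives $s\in[q-\zeta,q+\zeta]$ with $(s-q)y_1=z_2(s)$. We take the smallest such $s$. Its residual is $y_t-u_t=\sigma\xi_t-z_t(s)$.

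If we set $s=q$ and omit the terms $\zeta^2c_{t+k}$, this residual has second moment at most
\[
\sigma^2\Big(q^{-4}+(1-q^{-2})^2\sum_{k\ge1}q^{-2k}\Big)=\frac{\sigma^2}{q^2}.
\]
The omitted terms have $L^2$ norm at most $2\sigma\zeta/(q-1)$, and replacing $q$ by $s$ changes the residual by at most $C\sigma\zeta$. Thus, for a sufficiently small $\zeta$ depending only on $\epsilon$, there is $c>0$ depending only on $\epsilon$ with $\E[(y_t-u_t)^2]\le(1-c)\sigma^2$ for all $t\ge2$.

All $|y_t|$ and $|u_t|$ are now at most $C'\sigma$, where $C'\ge1$ depends only on $\epsilon$. Choose $\sigma=\theta/(2C')$. Then the iterates do stay in $\X$ and $|u_t-y_t|\le\theta$, so the linear recursion describes OGD exactly. The expected regret is at least
\[
\frac{c\sigma^2(T-1)-y_1^2}{2\theta},
\]
which is at least $c_\epsilon\eb T$ for all sufficiently large $T$.

\section{Conclusion and Future Work}
We have shown that an online learner can match, up to sublinear regret, the realized loss of gradient descent under the best stable schedule of sublinear variation. The price is $T^{2/3}V_T^{1/3}$ on top of $\widetilde O(\sqrt T)$, and it is unavoidable. For decaying schedules, the same exponent is attainable with $T^{o(1)}$ queries per round, and a single run suffices for sublinear regret. Above the stability limit $2/L$, no such guarantee exists.

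Several questions remain open. We do not know whether the exponents $4/5$ and $5/6$ for a single run are optimal, or whether $T^{o(1)}$ queries suffice for $\widetilde O(\sqrt T)$ regret against constant step sizes. Our lower bound for non-increasing schedules matches the upper bound only for $\eb\le T^{-1/5}/\ln T$, and their minimax regret for larger $\eb$ is undetermined. Finally, it would be valuable to find comparison theorems for momentum and for coordinate-wise step sizes.

\end{document}
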